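\documentclass[12pt,american]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{babel}
\usepackage{mathtools}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Err}{\mathcal{E}}

\title{Direct and inverse theorems for approximation in total variation by multivariate Erlang mixtures}
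\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which probability densities on $\R_+^d$ can be approximated in total
variation, at a prescribed speed, by Erlang mixtures with common rate $n$. Our
criterion is an explicit modulus of the density in square-root coordinates. It
combines a hockey-stick divergence between the density and its translates with
a Besov-type modulus whose finite differences are thresholded at a level
proportional to the density itself. For speeds of power type, such as
$n^{-s/2}(\log n)^b$, the criterion is sufficient for every $s>0$. It is also
necessary, with no loss of a logarithmic factor, for every density when $s<4$,
and for every $s$ under a condition at the boundary of the orthant. That
condition cannot be omitted when $s>4$. For Gaussian location mixtures with a
common spherical covariance, the criterion is necessary and sufficient for every
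density and every $s$. We also give an explicit Erlang approximant that attains
every achievable polynomial order, for every density, up to a logarithmic
factor. Finally, for densities with bounded support and polynomially decaying
error, we show that the best error with $K$ components is governed by the best
error at rate $n\asymp K^{2/d}/\log K$. The criterion therefore carries over to
component-count rates for such densities.
\end{abstract}

\noindent\textbf{Keywords:} multivariate Erlang mixtures; Gaussian mixtures;
inverse theorems; approximation spaces; total variation; approximation rates.

\section{Introduction}

Erlang mixtures with a common rate are a standard model for dependent insurance
losses and other positive data. Aggregate distributions and many risk measures
can be computed from them in closed form \cite{LeeLin2012,WillmotWoo2015}. Their
use is justified by denseness. Denseness alone, however, does not say how large
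a rate, or how many components, a particular distribution requires.

Weak denseness is classical in one dimension \cite{Tijms2003} and is due to
\cite{LeeLin2012} in general. Recently, Nguyen \cite{Nguyen2026} proved denseness
in $L^p$ by means of the tensorized Sz\'asz--Mirakjan--Kantorovich operator.
Under H\"older conditions of order $\alpha\le1$, that work obtains errors of
order $n^{-\alpha/2}$ at rate $n$, and of order $K^{-\alpha/(2d)}$ on compact
sets with $K$ components. Its Remarks~4.7 and~5.9 note that the method gives
neither a sharp multivariate theory nor a component-count rate in $L^1$. The
sharp one-dimensional theory \cite{DitzianTotik1987,Totik1983} describes the
error of the operator, which can be much larger than the error of the best
mixture.

Higher orders of approximation by positive mixtures have been obtained in
Bayesian nonparametrics, for beta \cite{Rousseau2010}, Gaussian
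\cite{KruijerEtAl2010,Scricciolo2014,ShenEtAl2013} and gamma kernels
\cite{BochkinaRousseau2017}. These works give sufficient conditions for rates in
the Hellinger or Kullback--Leibler sense. Typically they require H\"older
smoothness together with control of the ratios $|\partial^\alpha f|/f$.

Necessary conditions are more delicate. For polynomials with nonnegative
Bernstein coefficients, the counterpart of Erlang mixtures on an interval,
Lorentz \cite{Lorentz1963} proved a direct theorem for positive H\"older
functions and stated its converse. Holtz, Nazarov and Peres \cite{HoltzEtAl2011}
showed that this converse is false. They recovered it by requiring successive
approximants to have differences with nonnegative coefficients. There is also a
converse theorem for signed Gaussian sums with separated centers
\cite{Mhaskar2004}. We know of no exact description of the densities that
positive Erlang or Gaussian mixtures approximate at a given speed in total
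variation.

Our main purpose is to give such a description. Let $E_n(f)$ be the $L^1$
distance from a density $f$ to the Erlang mixtures of rate $n$. Put
$F(z)=\pi^{-d}f(|z_1|^2,\dots,|z_d|^2)$ for $z\in(\R^2)^d$, and let $\delta_h^4$
be the fourth central difference. One form of our result states that, for every
$f$ and every $0<s<4$,
\begin{multline}\label{eq:intro}
\int_0^\infty n^{s/2-1}E_n(f)\dd n\\
\asymp\iint\left[\bigl(F(z+h)-2F(z)\bigr)_+
+\frac{|\delta_h^4F(z)|}{\log^{s/2}\bigl(e+F(z)/|\delta_h^4F(z)|\bigr)}\right]
\frac{\dd z\dd h}{|h|^{2d+s}},
\end{multline}
with constants depending only on $d$ and $s$. No assumption is made on the
tails, the zeros or the continuity of $f$. We likewise characterize the relations
$E_n(f)=O(\omega(n^{-1/2}))$ and $E_n(f)\asymp\omega(n^{-1/2})$ for functions
$\omega$ of power type. For orders $s\ge4$ our converse requires a condition at
the boundary of the orthant. For Gaussian location mixtures no such condition is
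needed.

The two terms in \eqref{eq:intro} express two effects of positivity. The first
measures the mass in regions where the density changes by a large factor over a
short distance. Nonnegative weights cannot reproduce such changes, however
smooth $f$ is. Without its denominator, the second term would be a Besov
seminorm. The denominator appears because kernels of width $t$ reproduce an
oscillation of wavelength $|h|<t$ with weights amplified by about
$e^{ct^2/|h|^2}$. The weights remain nonnegative as long as the amplified
oscillation stays below the local height of the density. For example, a cusp of
order $0<\alpha<1$ in one dimension costs $n^{-(1+\alpha)/2}$ if the density
vanishes there, but only $(n\log n)^{-(1+\alpha)/2}$ if it does not.

Our second purpose is to count components. For each density with bounded support
and polynomially decaying error, we show that a budget of $K$ components
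corresponds to the rate $n\asymp K^{2/d}/\log K$. Our characterization thus
extends to $L^1$ component-count rates for these densities.

Several tools come from earlier work. Deconvolving a band-limited approximation
is used in \cite{HangelbroekRon2010,Scricciolo2014}, and correcting a signed
mixing density to a nonnegative one is used in
\cite{KruijerEtAl2010,ShenEtAl2013}. Telescoping near-best approximants is
Bernstein's classical method \cite{DeVoreLorentz1993}. Global derivative bounds
with logarithmic losses, for differences of Gaussian mixtures, appear in
empirical Bayes theory \cite{ChenWu2026,JiangZhang2009}. Reducing a mixture by
Carath\'eodory's theorem is as in \cite{GhosalVaart2001}, and the closest
precedent for our component count is the sharp worst-case count for univariate
Gaussian mixtures in \cite{MaWuYang2024}. The main new ingredients are the
thresholded modulus and the two inequalities that control it without loss,
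Lemmas~\ref{lem:contraction} and~\ref{lem:increment}.

Section~\ref{sec:notation} defines the moduli and relates Erlang mixtures to
Gaussian mixtures. Section~\ref{sec:direct-inverse} states the direct and inverse
theorems. Sections~\ref{sec:scale} and~\ref{sec:components} give the resulting
rates in scale and in the number of components. Section~\ref{sec:proofs} contains
the proofs.

\section{Notation and technical preliminaries}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L^1$ norm,
$B(z,r)$ for a closed ball, and $a_\pm=\max\{\pm a,0\}$. A density always means
a probability density. The Fourier transform is
$\widehat u(\xi)=\int u(z)e^{-\ii z\cdot\xi}\dd z$. The dilation of a kernel $w$
on $\R^D$ is $w_t(z)=t^{-D}w(z/t)$.

For a real rate $n>0$ and shapes $m\in\N^d$, let
\[
\varphi_{m,n}(x)=\prod_{j=1}^d\tau_{m_j,n}(x_j),\qquad
\tau_{m_j,n}(x_j)=ne^{-nx_j}\frac{(nx_j)^{m_j-1}}{(m_j-1)!}.
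\]
An \emph{Erlang mixture of rate $n$} is a finite convex combination of the
$\varphi_{m,n}$. Let $\gamma(z)=\pi^{-D/2}e^{-|z|^2}$. A \emph{Gaussian mixture at
scale $t$} is a finite convex combination of translates of $\gamma_t$.

\begin{definition}
For a density $f$ on $\R_+^d$, let $E_n(f)$ be its $L^1$ distance to the Erlang
mixtures of rate $n$. Let $R_K(f)$ be its $L^1$ distance to the Erlang mixtures
with at most $K$ components and an arbitrary common rate. For a density $F$ on
$\R^D$, let $\Gamma(F,t)$ be its $L^1$ distance to the Gaussian mixtures at
scale $t$.
\end{definition}

Allowing arbitrary mixing distributions does not change $E_n(f)$ or
$\Gamma(F,t)$, since the resulting mixtures are $L^1$ limits of finite ones. In
particular, $\Gamma(F,t)$ is nondecreasing in $t$. An exponential variable is a
geometric sum of exponential variables of any larger rate. Hence an Erlang
mixture is a countable Erlang mixture of every larger rate, and $E_n(f)$ is
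nonincreasing in $n$.

The \emph{lift} of $f\in L^1(\R_+^d)$ is the function
\[
f^\circ(z)=\pi^{-d}f(|z_1|^2,\dots,|z_d|^2),\qquad z=(z_1,\dots,z_d)\in(\R^2)^d.
\]
Polar coordinates give $\|f^\circ\|_1=\|f\|_1$. Moreover, $\varphi_{m,n}^\circ$ is
the dilation of $\varphi_{m,1}^\circ$ by $n^{-1/2}$.

\begin{proposition}[From Gaussian to Erlang mixtures]\label{prop:lift}
Let $u\in L^1(\R^{2d})$ and $\sigma=n^{-1/2}$. The image of the signed measure
$(\gamma_\sigma*u)\dd z$ under $z\mapsto(|z_1|^2,\dots,|z_d|^2)$ is given by the
function
\[
\sum_{m\in\N^d}b_{m,n}(u)\varphi_{m,n},\qquad
b_{m,n}(u)=(\pi/n)^d\int u\,\varphi_{m,n}^\circ\dd z.
\]
Here $\sum_mb_{m,n}(u)=\int u$ and $\sum_m|b_{m,n}(u)|\le\|u\|_1$. Consequently,
$E_n(f)\le\Gamma(f^\circ,n^{-1/2})$ for every density $f$.
\end{proposition}

Throughout, $k\ge2$ is an even integer and
\[
\delta_h^kF(z)=\sum_{i=0}^k(-1)^i\binom kiF\bigl(z+(k/2-i)h\bigr).
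\]

\begin{definition}\label{def:modulus}
For a density $F$ on $\R^D$, $h\in\R^D$ and $t>0$, define
\begin{align*}
H(F,h)&=\int\bigl(F(z+h)-2F(z)\bigr)_+\dd z,\qquad P(F,t)=\sup_{|h|\le t}H(F,h),\\
S_k(F,t)&=\int_{|h|\le t}\int\Bigl(|\delta_h^kF(z)|-e^{-t^2/|h|^2}F(z)\Bigr)_+\dd z\,\frac{\dd h}{|h|^D},\\
\Omega_k(F,t)&=P(F,t)+S_k(F,t).
\end{align*}
When $F=f^\circ$, the boundary part of $P$ is
\[
P^\partial(F,t)=\sup_{|h|\le t}\int_{\{\min_j|z_j|\le t\}}\bigl(F(z+h)-2F(z)\bigr)_+\dd z.
\]
\end{definition}

The quantity $H(F,h)$ is a hockey-stick divergence \cite{SasonVerdu2016} between
$F$ and a translate. All of the moduli are nondecreasing in $t$, and
$P^\partial\le P\le1$.

\begin{definition}
Let $0<a\le s$. A \emph{gauge of type $(a,s)$} is a function
$\omega:(0,\infty)\to(0,\infty)$ such that
\[
\lambda^a\omega(t)\le\omega(\lambda t)\le\lambda^s\omega(t)\qquad(t>0,\ \lambda\ge1).
\]
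\end{definition}

Thus $t^s$ has type $(s,s)$. For $b\in\R$ and $0<\epsilon<s$, the function
$t^s\log^b(1/t)$ agrees near zero with a gauge of type $(s-\epsilon,s+\epsilon)$.

We fix two auxiliary kernels on $\R^D$. The first is the density
\[
W(z)=c_W(1+|z|)^{-M},\qquad M=D+k+1.
\]
The second is a real radial Schwartz function $\psi$ with $\widehat\psi(\xi)=1$
for $|\xi|\le1$ and $\widehat\psi(\xi)=0$ for $|\xi|\ge2$.

\section{Direct and inverse approximation theorems}\label{sec:direct-inverse}

We treat two cases together. In the \emph{Gaussian case}, $F$ is a density on
$\R^D$ and $\Err(t)=\Gamma(F,t)$. In the \emph{Erlang case}, $f$ is a density on
$\R_+^d$, and
\[
D=2d,\qquad F=f^\circ,\qquad\Err(t)=E_{1/t^2}(f).
\]

\begin{theorem}[Direct theorem]\label{thm:direct}
There are constants $\varepsilon\in(0,1)$ and $C$, depending only on $D$ and
$k$, such that in both cases
\[
\Err(\varepsilon t)\le C\left(S_k(F,t)+\int W(y)H(F,ty)\dd y\right)\qquad(t>0).
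\]
\end{theorem}

\begin{theorem}[Inverse theorem]\label{thm:inverse}
Let $\omega$ be a gauge of type $(a,s)$ with $s<k$, and suppose that
$\Err(t)\le\omega(t)$ for all $t>0$. In the Erlang case, suppose also that either
$s<4$ or $P^\partial(F,t)\le\omega(t)$ for all $t>0$. Then
\[
\Omega_k(F,t)\le C\omega(t)\qquad(t>0),
\]
where $C$ depends only on $D$, $k$, $a$ and $s$.
\end{theorem}

\section{Convergence rates in scale}\label{sec:scale}

Asymptotic relations below refer to $t\downarrow0$, $n\to\infty$ or
$K\to\infty$.

\begin{theorem}[Rates for Erlang mixtures]\label{thm:erlang}
Let $f$ be a density on $\R_+^d$, and let $\omega$ be a gauge of type $(a,s)$
with $s<k$.
\begin{enumerate}
\item[(i)] If $\Omega_k(f^\circ,t)=O(\omega(t))$, then $E_n(f)=O(\omega(n^{-1/2}))$.
\item[(ii)] The converse holds if $s<4$ or if $P^\partial(f^\circ,t)=O(\omega(t))$.
\item[(iii)] If $s<4$ or $P^\partial(f^\circ,t)=o(\omega(t))$, then
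$E_n(f)\asymp\omega(n^{-1/2})$ if and only if $\Omega_k(f^\circ,t)\asymp\omega(t)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Rates for Gaussian mixtures]\label{thm:gauss}
Let $F$ be a density on $\R^D$, and let $\omega$ be a gauge of type $(a,s)$ with
$s<k$. Then $\Gamma(F,t)=O(\omega(t))$ if and only if
$\Omega_k(F,t)=O(\omega(t))$. Likewise, $\Gamma(F,t)\asymp\omega(t)$ if and only
if $\Omega_k(F,t)\asymp\omega(t)$.
\end{theorem}

Integration over scales turns the threshold into a logarithm. Define
\[
J_{s,k}(F)=\iint\left[\bigl(F(z+h)-2F(z)\bigr)_+
+\frac{|\delta_h^kF(z)|}{\log^{s/2}\bigl(e+F(z)/|\delta_h^kF(z)|\bigr)}\right]
\frac{\dd z\dd h}{|h|^{D+s}},
\]
where the second term is zero when $\delta_h^kF(z)=0$.

\begin{theorem}[Integral form]\label{thm:integral}
Let $0<s<k$. For every density $F$ on $\R^D$,
\[
\int_0^\infty t^{-s-1}\Gamma(F,t)\dd t\asymp J_{s,k}(F).
\]
If also $s<4$, then for every density $f$ on $\R_+^d$,
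\[
\int_0^\infty n^{s/2-1}E_n(f)\dd n\asymp J_{s,k}(f^\circ).
\]
The constants depend only on the dimension, $s$ and $k$. Both sides may be
infinite.
\end{theorem}

\begin{remark}[The boundary condition]\label{rem:boundary}
In each of the following situations, $P^\partial(f^\circ,t)=O(t^r)$ for every
$r$, so that all of Theorem~\ref{thm:erlang} applies at every order.
\begin{enumerate}
\item[(a)] The mass of $f$ on $\{\min_jx_j\le\epsilon\}$ decays faster than every
power of $\epsilon$, as for lognormal densities.
\item[(b)] The function $\log f^\circ$ is uniformly continuous, as for the Pareto
densities proportional to $(1+x_1+\dots+x_d)^{-b}$.
\item[(c)] The dimension is $d=1$ and $f$ has a finite positive limit at zero.
\end{enumerate}
The number $4$ cannot be increased. If $f=\varphi_{(2,1,\dots,1),1}$, then
$E_n(f)=0$ for $n\ge1$. Integration over $|z_1|\le|h|/4$ nevertheless gives
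$H(f^\circ,h)\ge c|h|^4$ for small $h=(h_1,0,\dots,0)$. Hence the unconditional
converse fails for $\omega(t)=t^s$ when $s>4$, and the Erlang part of
Theorem~\ref{thm:integral} fails when $s\ge4$.
\end{remark}

\begin{corollary}[A cusp at two heights]\label{cor:cusp}
Let $0<\alpha<1$ and $c_0\ge0$. Let $f(x)=\chi(x)^2(c_0+|x-1|^\alpha)$ be a
density on $\R_+$, where $\chi\in C_c^\infty(0,\infty)$ and $\chi(1)\ne0$. Then
\[
E_n(f)\asymp\begin{cases}n^{-(1+\alpha)/2},&c_0=0,\\(n\log n)^{-(1+\alpha)/2},&c_0>0.\end{cases}
\]
\end{corollary}

We do not obtain an exact criterion for $s\ge4$ when the boundary condition
fails. The next theorem covers every density, at the cost of a logarithm. Define
$\kappa$ on $\R^{2d}$ by $\widehat\kappa(\xi)=e^{|\xi|^2/4}\widehat\psi(\xi)$.
With $\sigma=n^{-1/2}$, put
\[
a_{m,n}(f)=b_{m,n}(\kappa_\sigma*f^\circ),\qquad
\mathcal T_nf=\frac{\sum_ma_{m,n}(f)_+\,\varphi_{m,n}}{\sum_ma_{m,n}(f)_+}.
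\]
Since $\sum_ma_{m,n}(f)=1$, this is a countable Erlang mixture of rate $n$.

\begin{theorem}[An explicit near-best approximant]\label{thm:explicit}
There are $c,C>0$, depending only on $d$ and $\psi$, such that every density $f$
on $\R_+^d$ satisfies
\[
E_n(f)\le\|f-\mathcal T_nf\|_1\le C\bigl(E_{n/\ell}(f)+e^{-c\ell}\bigr)
\qquad(n>0,\ \ell\ge1).
\]
In particular, if $E_n(f)=O(n^{-r})$ for some $r>0$, then
$\|f-\mathcal T_nf\|_1=O((n/\log n)^{-r})$.
\end{theorem}

\section{Convergence rates in the number of components}\label{sec:components}

The common rate is now free, and the number of components is restricted. Put
\[
n_K=K^{2/d}/\log K.
\]

\begin{theorem}[Components and scale]\label{thm:components}
Let $f$ be a density on $\R_+^d$ with bounded support. Suppose that
$E_n(f)=O(n^{-a})$ or $R_K(f)=O(K^{-a})$ for some $a>0$. Then, for every $L>0$,
there are $c,C>0$, depending on $f$ and $L$, such that for all sufficiently large
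$K$,
\[
E_{Cn_K}(f)\le R_K(f)\le5E_{cn_K}(f)+K^{-L}.
\]
\end{theorem}

\begin{corollary}[Component-count rates]\label{cor:components}
Let $f$ be a density on $\R_+^d$ with bounded support, and let $\omega$ be a
gauge of type $(a,s)$ with $s<k$. Suppose that $s<4$ or
$P^\partial(f^\circ,t)=o(\omega(t))$. Then
\[
R_K(f)=O\Bigl(\omega\bigl(K^{-1/d}\sqrt{\log K}\bigr)\Bigr)
\quad\text{if and only if}\quad\Omega_k(f^\circ,t)=O(\omega(t)).
\]
The same holds with $\asymp$ in place of $O$ on both sides.
\end{corollary}

\begin{remark}
If $f$ has bounded support and is H\"older continuous of order $\alpha\le1$ on
$\R_+^d$, then $\Omega_2(f^\circ,t)=O(t^\alpha)$. Hence
$R_K(f)=O(K^{-\alpha/d}(\log K)^{\alpha/2})$. This may be compared with the
compact-set uniform rate $K^{-\alpha/(2d)}$ in \cite{Nguyen2026}. For the
densities of Corollary~\ref{cor:cusp}, the exact order of $R_K(f)$ is
$(\sqrt{\log K}/K)^{1+\alpha}$ when $c_0=0$, and $K^{-(1+\alpha)}$ when $c_0>0$.
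\end{remark}

\section{Proofs and technical results}\label{sec:proofs}

\subsection{Auxiliary estimates and the direct theorem}

In this subsection and the next, constants depend only on $D$ and $k$ unless
stated otherwise. We use the following properties of $W$:
\begin{equation}\label{eq:W}
\begin{gathered}
W(z+y)\le(1+|y|)^MW(z),\qquad|\nabla W|\le MW,\qquad W_2\le CW,\\
W_\rho\le\rho^{-D}W,\qquad W_\rho*W\le CW\qquad(0<\rho\le1).
\end{gathered}
\end{equation}
The last bound is clear for $|z|\le1$. For $|z|>1$, split
$\int W_\rho(y)W(z-y)\dd y$ at $|y|=|z|/2$; on each part, one factor is at most
$CW(z)$. By \eqref{eq:W}, for $v\ge0$ the function $W*v$ varies by a bounded
factor on any ball of bounded radius. Integration by parts also gives
\begin{equation}\label{eq:multiplier}
|w|\le C\|\widehat w\|_{C^M}W\qquad\text{if }\widehat w\text{ is smooth and supported in }B(0,4).
\end{equation}

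Put $\theta=\psi_{1/2}-\psi$, so that $\widehat\theta$ is supported in
$\{1\le|\xi|\le4\}$. For $u\in L^1$ and $\rho>0$,
\begin{equation}\label{eq:LP}
u=\psi_\rho*u+\sum_{i\ge0}\theta_{2^{-i}\rho}*u\qquad\text{in }L^1.
\end{equation}
For $N\in\N$, the $C^M$ norm of $|\xi|^{-2N}\widehat\theta(\xi)$ is at most
$CN^M$. If $\Delta^Nu\in L^1$, it follows that, almost everywhere,
\begin{equation}\label{eq:high}
|u-\psi_\rho*u|\le CN^M\sum_{i\ge0}(2^{-i}\rho)^{2N}\,W_{2^{-i}\rho}*|\Delta^Nu|.
\end{equation}

We also need an averaged form of $H$. By convexity,
\begin{equation}\label{eq:Lambda}
\Lambda(F,t):=\|(W_t*F-2F)_+\|_1\le\int W(y)H(F,ty)\dd y.
\end{equation}
Both $H$ and $\Lambda$ are Lipschitz in $F\in L^1$ with constant $3$. All errors
and moduli are invariant under simultaneous dilation of $F$ and the scale.
Finally, if $F$ is a density and $v\ge0$ is integrable and nonzero, then
\begin{equation}\label{eq:normalize}
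\bigl\|F-v/\|v\|_1\bigr\|_1\le2\|F-v\|_1.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Let $Z$ have density $\gamma_\sigma(\cdot-y)$. The variables $2n|Z_j|^2$ are
independent and noncentral chi-square, with two degrees of freedom and
noncentrality $2n|y_j|^2$. Thus $|Z_j|^2$ is Erlang with rate $n$ and random
shape $1+\mathrm{Poisson}(n|y_j|^2)$. The probability of the shape vector $m$ is
$(\pi/n)^d\varphi_{m,n}^\circ(y)$. Integrating against $u(y)\dd y$ proves the
assertions about $b_{m,n}(u)$. The last assertion follows because taking images
contracts total variation and sends $f^\circ$ to $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
By Proposition~\ref{prop:lift} and dilation, it suffices to treat the Gaussian
case with $t=1$. We may assume that $S_k(F,1)<\infty$. For $j\ge0$, let
$t_j=2^{-j}$ and $A_j=\{t_j/2<|h|\le t_j\}$. The operator
$\int_{A_j}\delta_h^k\,|h|^{-D}\dd h$ has symbol $\mu(t_j\xi)$, where
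\[
\mu(\xi)=\int_{A_0}\bigl(2\ii\sin(h\cdot\xi/2)\bigr)^k\frac{\dd h}{|h|^D}.
\]
Since $k$ is even, $\mu$ is real, even, smooth, and nonzero away from the origin.
Define $w$ by $\widehat w=\widehat\theta/\mu$.

Split $\delta_h^kF(z)$ into its truncation at $\pm e^{-1/|h|^2}F(z)$ and the
excess. Integration over $A_j$ gives
\[
\int_{A_j}\delta_h^kF\,\frac{\dd h}{|h|^D}=p_j+r_j,\qquad
|p_j|\le Ce^{-4^j}F,\qquad\sum_j\|r_j\|_1\le S_k(F,1).
\]
Since $\theta_{t_j}*F=w_{t_j}*(p_j+r_j)$, equation \eqref{eq:LP} yields
\begin{equation}\label{eq:split}
F-Z=\psi*F+\sum_{j\ge0}w_{t_j}*p_j,\qquad
Z=\sum_{j\ge0}w_{t_j}*r_j,\qquad\|Z\|_1\le CS_k(F,1).
\end{equation}

We now deconvolve $F-Z$ exactly. For $\varepsilon^2\le1/10$, define kernels by
\[
\widehat v(\xi)=\bigl(e^{\varepsilon^2|\xi|^2/4}-1\bigr)\widehat\psi(\xi),\qquad
\widehat{v^{(j)}}(\xi)=\bigl(e^{\varepsilon^24^j|\xi|^2/4}-1\bigr)\widehat w(\xi).
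\]
For $\lambda>0$, the $C^M$ norm of $e^{\lambda|\xi|^2/4}-1$ on $B(0,4)$ is at most
$C\lambda e^{5\lambda}$. By \eqref{eq:multiplier} and \eqref{eq:W},
\[
|v|\le C\varepsilon^2W,\qquad|v^{(j)}_{t_j}|\le C\varepsilon^22^{j(D+2)}e^{4^j/2}W.
\]
The bound on $p_j$ shows that $V=v*F+\sum_jv^{(j)}_{t_j}*p_j$ converges absolutely
in $L^1$ and that $|V|\le C\varepsilon^2W*F$. Fix $\varepsilon$ so that
$|V|\le\frac12W*F$.

Put $u=F-Z+V$. Taking Fourier transforms in \eqref{eq:split} shows that
$\gamma_\varepsilon*u=F-Z$. Moreover, $u_-\le|Z|+\frac12(W*F-2F)_+$. Therefore
\[
\|F-\gamma_\varepsilon*u_+\|_1\le\|Z\|_1+\|u_-\|_1\le CS_k(F,1)+\tfrac12\Lambda(F,1).
\]
By \eqref{eq:normalize}, $\Gamma(F,\varepsilon)$ is at most twice the left side.
This remains true if $u_+=0$, because $\Gamma\le2$. Now apply \eqref{eq:Lambda}.
\end{proof}

\subsection{Inequalities for mixtures and the inverse theorem}

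A \emph{component} is a translate of $\gamma$ in the Gaussian case, and a function
$\varphi_{m,1}^\circ$ in the Erlang case. A \emph{mixture at scale $t$} is the
dilation by $t$ of a finite convex combination of components. In both cases,
$\Err(t)$ is the $L^1$ distance from $F$ to the mixtures at scale $t$.

\begin{lemma}[Derivatives of a mixture]\label{lem:derivatives}
If $g$ is a mixture at scale $1$ and $\alpha$ is a multi-index of order $N\ge0$,
then $|\partial^\alpha g|\le C^{N+1}N^{N/2}\,W*g$, where $0^0=1$.
\end{lemma}

\begin{lemma}[A local Bernstein inequality]\label{lem:bernstein}
Let $g$ and $\widetilde g$ be mixtures at scales $1$ and $2$. Put
$u=g-\widetilde g$ and $G=W*(g+\widetilde g)$. There are constants $c\in(0,1)$ and
$C$ such that, for every $\ell\ge1$ and with $\rho=c\ell^{-1/2}$,
\[
|\nabla^ku|\le C\ell^{k/2}\,W_\rho*|u|+Ce^{-\ell}G.
\]
\end{lemma}

\begin{lemma}[Contraction of the hockey-stick term]\label{lem:contraction}
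In the Gaussian case, let $(r,\mathcal U)=(k,\R^D)$. In the Erlang case, let
$(r,\mathcal U)$ be either $(4,\R^D)$ or $(k,\{\min_j|z_j|\ge4\})$. There are
constants $h_0\in(0,1)$ and $C$ such that every mixture $g$ at scale $1$ satisfies
\[
\int_{\mathcal U}\bigl(g(z+h)-2g(z)\bigr)_+\dd z\le C|h|^r\Lambda(g,1)\qquad(|h|\le h_0).
\]
\end{lemma}

\begin{lemma}[Thresholded modulus of an increment]\label{lem:increment}
Let $g$, $\widetilde g$ and $u$ be as in Lemma~\ref{lem:bernstein}, let $F$ be a
density, and put $\eta=\|F-g\|_1+\|F-\widetilde g\|_1+\Lambda(F,1)$. For $j\in\Z$,
let $T=2^{-j}$ and $c_j=2^{-|j|}/3$. Then
\[
\int_{|h|\le T}\int\Bigl(|\delta_h^ku|-c_je^{-T^2/|h|^2}F\Bigr)_+\dd z\,\frac{\dd h}{|h|^D}
\le C(1+|j|)^{k/2}\min\{1,T^k\}\,\eta.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:derivatives}]
It suffices to treat one component $\varphi$. For fixed $z$, the function
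$y\mapsto\varphi(y)e^{|y-z|^2}$ is subharmonic. In the Gaussian case it is the
exponential of an affine function, and in the Erlang case it is the squared
modulus of an entire function on $\mathbb C^d=\R^D$. The mean value inequality
gives $\varphi(z)\le C\int_{B(z,1)}\varphi$, and hence
\begin{equation}\label{eq:sup}
\sup_{B(z,R)}\varphi\le C(1+R)^M(W*\varphi)(z)\qquad(R\ge0).
\end{equation}

The component extends to an entire function on $\mathbb C^D$, and we claim that
\begin{equation}\label{eq:complex}
|\varphi(z+\ii\zeta)|\le e^{2|\zeta|^2}\sup_{B(z,|\zeta|)}\varphi\qquad(z,\zeta\in\R^D).
\end{equation}
This is clear for a Gaussian. For $z,\zeta\in\R^2$, let $\zeta^\perp$ be the
rotation of $\zeta$ through a right angle. The bilinear square
$q=(z+\ii\zeta)\cdot(z+\ii\zeta)$ satisfies
\[
|q|=|z+\zeta^\perp|\,|z-\zeta^\perp|,\qquad
\operatorname{Re}q=\tfrac12|z+\zeta^\perp|^2+\tfrac12|z-\zeta^\perp|^2-2|\zeta|^2.
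\]
Apply this to each factor $q^{m_j-1}e^{-q}$ of an Erlang component, rotating each
$\zeta_j$. We obtain
$|\varphi(z+\ii\zeta)|=e^{2|\zeta|^2}[\varphi(z+\zeta^\perp)\varphi(z-\zeta^\perp)]^{1/2}$,
which proves \eqref{eq:complex}.

For $N\ge1$, Cauchy's inequality on the polydisc of radius $\sqrt N$ now gives
\[
|\partial^\alpha\varphi(z)|\le C\alpha!\,N^{-N/2}e^{2DN}(1+2\sqrt{DN})^M(W*\varphi)(z).
\]
Since $\alpha!\le N^N$, the result follows. The case $N=0$ is \eqref{eq:sup}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bernstein}]
Let $\alpha$ have order $k$. Since $\psi$ is a Schwartz function,
$|\psi_\rho*\partial^\alpha u|\le C\rho^{-k}W_\rho*|u|$. Let $N=\lceil\ell\rceil$.
Lemma~\ref{lem:derivatives} and $W_2\le CW$ give
$|\Delta^N\partial^\alpha u|\le(CN)^NG$. Also $W_{\rho'}*G\le CG$ for $\rho'\le1$,
by \eqref{eq:W}. Thus \eqref{eq:high} yields
\[
|\partial^\alpha u-\psi_\rho*\partial^\alpha u|\le(CN\rho^2)^NG.
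\]
Since $N\rho^2\le2c^2$, this is at most $e^{-\ell}G$ when $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Call $z$ admissible if $B(z,1)$ meets $\mathcal U$. We first show that, for every
component $\varphi$, every admissible $z$ and $0<t\le1/(2D)$,
\begin{equation}\label{eq:steep}
\int_{B(z,2)}\bigl(t|\nabla\varphi|-\tfrac12\varphi\bigr)_+\dd y\le Ct^r(W*\varphi)(z).
\end{equation}

In the Gaussian case, let $\beta=|\nabla\log\varphi(y)|$. If $\beta\ge5$, moving
$y$ a distance $1/2$ toward the center multiplies $\varphi$ by
$e^{\beta/2-1/4}\ge e^{\beta/6}$. Hence, for any value of $\beta$, \eqref{eq:sup}
gives $\beta^r\varphi(y)\le C(W*\varphi)(z)$ on $B(z,2)$. Since
$(t\beta-\frac12)_+\le C(t\beta)^r$, this proves \eqref{eq:steep}.

In the Erlang case, the $j$th factor of $\varphi$ is proportional to
$p(\rho)=\rho^{2\nu}e^{-\rho^2}$, where $\rho=|y_j|$ and $\nu=m_j-1$. Put
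$\beta_j=|(\log p)'(\rho)|=2|\nu-\rho^2|/\rho$. The integrand in \eqref{eq:steep}
is at most $\sum_j(t\beta_j-\frac1{2d})_+\varphi$. Fix $j$.

Suppose that $\rho\ge1$ and $\beta_j\ge5$. For $|\rho'-\rho|\le1/2$ we have
$|\rho'^2-\rho^2|\le5\rho/4\le|\nu-\rho^2|/2$. On this interval, $(\log p)'$
therefore has constant sign and modulus at least $\beta_j/3$. A radial move of
$y_j$ by $1/2$ in the appropriate direction multiplies $\varphi$ by at least
$e^{\beta_j/6}$. As in the Gaussian case, the region $|y_j|\ge1$ contributes at
most $Ct^r(W*\varphi)(z)$. When $\mathcal U=\{\min_j|z_j|\ge4\}$, this region
contains all of $B(z,2)$.

It remains to treat $\rho<1$ when $r=4$. If $\nu=0$, then $\beta_j\le2$ and there
is no contribution. If $\nu\ge1$, then $\beta_j\le2\nu/\rho$, so only
$\rho\le4d\nu t$ contributes. Moreover,
$p(\rho)\le\rho^2=e^44^{-\nu}\rho^2p(2)$. By \eqref{eq:sup}, this implies
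$\varphi(y)\le C4^{-\nu}\rho^2(W*\varphi)(z)$. The contribution is at most
\[
C4^{-\nu}(W*\varphi)(z)\int_0^{4d\nu t}\frac{t\nu}{\rho}\,\rho^3\dd\rho
\le C\nu^44^{-\nu}t^4(W*\varphi)(z).
\]
This completes the proof of \eqref{eq:steep}.

By convexity, \eqref{eq:steep} also holds for $g$. Differentiating
$2^{1-\lambda}g(y+\lambda h)$ in $\lambda$, and using $\log2>1/2$, gives
\[
g(y+h)-2g(y)\le2\int_0^1\bigl(|h||\nabla g|-\tfrac12g\bigr)_+(y+\lambda h)\dd\lambda.
\]
Write $G=W*g$. For admissible $z$ and $|h|\le1/(2D)$, we conclude that
\begin{equation}\label{eq:I}
I(z):=\int_{B(z,1)}\bigl(g(y+h)-2g(y)\bigr)_+\dd y\le C|h|^rG(z).
\end{equation}

There are now two possibilities. Suppose first that $g\ge G/4$ throughout
$B(z,1)$. Lemma~\ref{lem:derivatives} gives $g(y+h)-g(y)\le C|h|G(y)\le g(y)$ on
this ball, provided that $|h|\le h_0$ and $h_0$ is small. Then $I(z)=0$. Otherwise
$G-2g\ge G/2\ge cG(z)$ at some point of $B(z,1)$. By Lemma~\ref{lem:derivatives}
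and \eqref{eq:W}, the function $G-2g$ has Lipschitz constant at most $CG(z)$ on
$B(z,2)$. Hence $\int_{B(z,2)}(G-2g)_+\ge c'G(z)$. In either case,
\[
I(z)\le C|h|^r\int_{B(z,2)}(G-2g)_+\dd y,
\]
where we used \eqref{eq:I} in the second case. Integrate over all admissible $z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:increment}]
Since $\|u\|_1\le\eta$, the range $1<|h|\le T$, if nonempty, contributes at most
$C|j|\eta$. Assume from now on that $|h|\le\min\{1,T\}$ and that $u$ is not
identically zero. Put
\[
G=W*(g+\widetilde g),\qquad U=W*|u|,\qquad b=(G-4F)_+.
\]
Then $0<U\le G$ and $\|U\|_1\le\eta$. The identity
$G-4F=W*(g-F)+W*(\widetilde g-F)+2(W*F-2F)$ gives $\|b\|_1\le2\eta$.

Fix $z$, and apply Lemma~\ref{lem:bernstein} with
\[
\ell=1+\log\bigl(G(z)/U(z)\bigr).
\]
On $B(z,1+k/2)$ we have $e^{-\ell}G\le CU(z)$. By \eqref{eq:W}, the function
$W_\rho*|u|$ is at most $C\ell^{D/2}U(z)$ on this ball, and its integral over the
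ball is at most $C(W*W_\rho*|u|)(z)\le CU(z)$. The difference $\delta_h^ku(y)$ is an
average of $(h\cdot\nabla)^ku$ over translates of $y$ by at most $k|h|/2$.
Consequently, for a constant $C_1\ge1$,
\begin{align}
|\delta_h^ku(y)|&\le C|h|^k\ell^{(k+D)/2}U(z)\le C_1|h|^ke^{-\ell/2}G(y)\qquad(y\in B(z,1)),\label{eq:pointwise}\\
\int_{B(z,1)}|\delta_h^ku|\dd y&\le C\min\bigl\{1,(|h|\sqrt\ell)^k\bigr\}U(z).\label{eq:average}
\end{align}
The first entry of the minimum comes directly from the definition of
$\delta_h^k$.

Write $\lambda=c_je^{-T^2/|h|^2}$. If $4C_1e^{-\ell/2}\le\lambda$, then
\eqref{eq:pointwise} and $|h|\le1$ give
\[
|\delta_h^ku|-\lambda F\le C_1|h|^ke^{-\ell/2}(G-4F)\le C_1|h|^kb\qquad\text{on }B(z,1).
\]
The integral of $(|\delta_h^ku|-\lambda F)_+$ over $B(z,1)$ and over these $h$,
with respect to $|h|^{-D}\dd h$, is at most $C\min\{1,T^k\}\int_{B(z,1)}b$.

For the remaining $h$ we have $\ell<2T^2/|h|^2+L$, where
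$L=2\log(4C_1/c_j)\le C(1+|j|)$. Thus either $\ell\le2L$ or $|h|\sqrt\ell\le2T$. By
\eqref{eq:average}, these $h$ contribute at most
\[
CU(z)\left(L^{k/2}\min\{1,T^k\}+\int_0^{2T}\min\{1,x^k\}\frac{\dd x}{x}\right)
\le C(1+|j|)^{k/2}\min\{1,T^k\}U(z).
\]
This bound does not involve $\ell$. Add the two contributions and integrate
over $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Constants may now also depend on $a$ and $s$. We begin with $P$. In the Erlang
case, use $(r,\mathcal U)=(4,\R^D)$ in Lemma~\ref{lem:contraction} if $s<4$, and
the other pair if $s\ge4$. In all cases $r>s$.

Let $A\ge1/h_0$, $\sigma=At$ and $|h|\le t$. Choose a mixture $g$ at scale $\sigma$
with $\|F-g\|_1\le2\omega(\sigma)$. Lemma~\ref{lem:contraction}, after dilation,
gives
\[
\int_{\sigma\mathcal U}\bigl(F(z+h)-2F(z)\bigr)_+\dd z
\le6\omega(\sigma)+CA^{-r}\bigl(\Lambda(F,\sigma)+6\omega(\sigma)\bigr).
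\]
If the complement of $\sigma\mathcal U$ is nonempty, it contributes at most
$P^\partial(F,4\sigma)\le4^s\omega(\sigma)$. By \eqref{eq:Lambda},
\[
P(F,t)\le CA^s\omega(t)+CA^{-r}\int W(y)P(F,At|y|)\dd y,
\]
where $C$ does not depend on $A$. For $\epsilon>0$, the number
$N_\epsilon=\sup_{t>0}P(F,t)/(\omega(t)+\epsilon)$ is finite, and
\[
P(F,At|y|)\le N_\epsilon A^s(1+|y|)^s(\omega(t)+\epsilon).
\]
Since $\int W(y)(1+|y|)^s\dd y<\infty$, we obtain
$N_\epsilon\le CA^s+CA^{s-r}N_\epsilon$. Fix $A$ with $CA^{s-r}\le1/2$ and let
$\epsilon\downarrow0$. Using \eqref{eq:Lambda} once more, we get
\begin{equation}\label{eq:Pbound}
P(F,t)+\Lambda(F,t)\le C\omega(t)\qquad(t>0).
\end{equation}

To bound $S_k$, fix $t$. For $j\in\Z$, choose a mixture $g^{(j)}$ at scale $2^jt$
with $\|F-g^{(j)}\|_1\le2\omega(2^jt)$, and put $u^{(j)}=g^{(j)}-g^{(j+1)}$. As
$j\to-\infty$, we have $g^{(j)}\to F$ in $L^1$. As $j\to\infty$,
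Lemma~\ref{lem:derivatives} gives $\|\delta_h^kg^{(j)}\|_1\le C(|h|/2^jt)^k\to0$.
Hence, for each $h$, $|\delta_h^kF|\le\sum_j|\delta_h^ku^{(j)}|$ almost everywhere.
Since $\sum_jc_j=1$,
\[
\Bigl(|\delta_h^kF|-e^{-t^2/|h|^2}F\Bigr)_+
\le\sum_{j\in\Z}\Bigl(|\delta_h^ku^{(j)}|-c_je^{-t^2/|h|^2}F\Bigr)_+.
\]
In the $j$th term, dilate so that the scale $2^jt$ becomes $1$. Then $t$ becomes
$2^{-j}$, and Lemma~\ref{lem:increment} applies with $\eta\le C\omega(2^jt)$, by
\eqref{eq:Pbound}. Thus
\[
S_k(F,t)\le C\sum_{j\in\Z}(1+|j|)^{k/2}\min\{1,2^{-jk}\}\,\omega(2^jt)\le C\omega(t),
\]
because $a>0$ and $s<k$.
\end{proof}

\subsection{Proofs for rates in scale}

\begin{proof}[Proof of Theorems~\ref{thm:erlang} and~\ref{thm:gauss}]
The functions $\Err$, $P$ and $P^\partial$ are bounded. A bound $O(\omega)$ near
zero for any of them therefore extends to all $t>0$. The assertions involving $O$
now follow from Theorems~\ref{thm:direct} and~\ref{thm:inverse}, because
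$\int W(y)\omega(t|y|)\dd y\le C\omega(t)$.

For the assertions involving $\asymp$, we may assume that both $\Err$ and
$\Omega_k$ are $O(\omega)$. We must show that
$\liminf_{t\downarrow0}\Err(t)/\omega(t)=0$ if and only if
$\liminf_{t\downarrow0}\Omega_k(F,t)/\omega(t)=0$.

Suppose that $\Omega_k(F,t_i)=o(\omega(t_i))$ along a sequence $t_i\to0$. Fix
$A\ge1$ and put $t=t_i/A$. Theorem~\ref{thm:direct} gives
\[
\Err(\varepsilon t)\le C\Omega_k(F,t_i)+C\omega(t)\int_{|y|>A}W(y)|y|^s\dd y.
\]
Divide by $\omega(\varepsilon t)$, let $i\to\infty$, and then let $A\to\infty$. This
proves one implication.

Suppose instead that $\Err(t_i)=o(\omega(t_i))$. Choose $0<\epsilon<a$ with
$s+\epsilon<k$, and with $s+\epsilon<4$ if $s<4$. Again put $t=t_i/A$, and define
\[
\widetilde\omega(\sigma)=\omega(t)\max\bigl\{(\sigma/t)^{a-\epsilon},(\sigma/t)^{s+\epsilon}\bigr\}.
\]
This is a gauge of type $(a-\epsilon,s+\epsilon)$. For $\sigma\notin[t/A,At]$ we have
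$\Err(\sigma)\le C\omega(\sigma)\le CA^{-\epsilon}\widetilde\omega(\sigma)$. For large
$i$, the same final bound holds on $[t/A,At]$, because $\Err(\sigma)\le\Err(t_i)$
there. It also holds for $P^\partial$ when $P^\partial=o(\omega)$.
Theorem~\ref{thm:inverse} gives $\Omega_k(F,t)\le CA^{-\epsilon}\omega(t)$ for large
$i$, with $C$ independent of $A$. Since $A$ is arbitrary, the other implication
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integral}]
For $p>0$ and $q\ge0$, put $L=\log(e+q/p)$. Then
\[
\int_1^\infty x^{-s-1}\bigl(p-e^{-x^2}q\bigr)_+\dd x\asymp pL^{-s/2}.
\]
Indeed, for $x\ge1$ the positive part vanishes unless $x^2\ge L/2$, and it is at
least $p/2$ when $x^2\ge L+1$. By Tonelli's theorem and the substitution $t=|h|x$,
the integral $\int_0^\infty t^{-s-1}S_k(F,t)\dd t$ is therefore comparable to the
second term of $J_{s,k}(F)$. The first term satisfies
\begin{align*}
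\int H(F,h)\frac{\dd h}{|h|^{D+s}}&=c\int_0^\infty t^{-s-1}\int W(y)H(F,ty)\dd y\dd t,\\
\int H(F,h)\frac{\dd h}{|h|^{D+s}}&\le C\int_0^\infty t^{-s-1}P(F,t)\dd t.
\end{align*}
Put $I=\int_0^\infty t^{-s-1}\Err(t)\dd t$. Theorem~\ref{thm:direct} now gives
$I\le CJ_{s,k}(F)$.

Conversely, suppose that $I<\infty$. Choose $0<a<s<s'<k$, with $s'<4$ in the Erlang
case, and put
\[
\omega(t)=s'\int_0^\infty\Err(\sigma)\min\bigl\{(t/\sigma)^a,(t/\sigma)^{s'}\bigr\}\frac{\dd\sigma}{\sigma}.
\]
This is finite. It is positive because mixtures at scale $\sigma$ are bounded by
$\sigma^{-D}$, so that $\Err(\sigma)>0$ for large $\sigma$. It is a gauge of type
$(a,s')$, and $\omega\ge\Err$ since $\Err$ is nondecreasing. By
Theorem~\ref{thm:inverse} and Tonelli's theorem,
\[
J_{s,k}(F)\le C\int_0^\infty t^{-s-1}\Omega_k(F,t)\dd t\le C\int_0^\infty t^{-s-1}\omega(t)\dd t\le CI.
\]
In the Erlang case, substitute $n=t^{-2}$ in $I$.
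\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cusp}]
Take $k=2$, $F=f^\circ$ and $\varrho(z)=\bigl||z|-1\bigr|$. Fix a thin closed annulus
$A$ around the unit circle on which $\chi(|z|^2)\ne0$. Away from the circle, $F$ is
smooth with bounded support and $\sqrt F$ is Lipschitz, so
$F(z+h)\le2F(z)+C|h|^2$. Thus the complement of $A$ contributes $O(t^2)$ to
$\Omega_2(F,t)$.

Near $A$ we have $F=c_0F_1+F_2\varrho^\alpha$, with $F_1$ and $F_2$ smooth and
positive. For small $h$, it follows that
$|\delta_h^2F|\le C|h|^2(|h|+\varrho)^{\alpha-2}$ on $A$. Hence
\[
\sup_A|\delta_h^2F|\le C|h|^\alpha,\qquad\int_A|\delta_h^2F|\dd z\le C|h|^{1+\alpha}.
\]
For a small $c>0$, let $A_h$ be the set where $\varrho\le c|h|$ and the angle between
$z$ and $h$ is at most $\pi/4$. Its area is comparable to $|h|$, and
$|\delta_h^2F|\ge c|h|^\alpha$ on it.

Let $c_0=0$. Then $F\le C|h|^\alpha$ on $A_h$, so the threshold is at most
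$\frac12|\delta_h^2F|$ there when $|h|/t$ is small. Thus
$S_2(F,t)\asymp t^{1+\alpha}$. On $A$, the inequality $F(z+h)>2F(z)$ forces
$\varrho(z)\le C|h|$, so $P(F,t)=O(t^{1+\alpha})$.

Let $c_0>0$. Then $F$ is continuous and bounded below near $A$, so $P(F,t)=O(t^2)$.
Put $t_*=t/\sqrt{\log(1/t)}$. For small $t$ and a large constant $C'$, the threshold
exceeds $|\delta_h^2F|$ on $A$ when $C't_*\le|h|\le t$. It is at most
$\frac12|\delta_h^2F|$ on $A_h$ when $|h|\le t_*/C'$. Thus
$S_2(F,t)\asymp t_*^{1+\alpha}$. In both cases, apply Theorem~\ref{thm:erlang}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
The function $\psi_\sigma*f^\circ=\gamma_\sigma*\kappa_\sigma*f^\circ$ is invariant
under rotations of each $z_j$. By Proposition~\ref{prop:lift}, it is therefore the
lift of $\sum_ma_{m,n}(f)\varphi_{m,n}$. By \eqref{eq:normalize},
\[
\|f-\mathcal T_nf\|_1\le2\Theta(f),\qquad
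\Theta(f)=\|f^\circ-\psi_\sigma*f^\circ\|_1+\sum_ma_{m,n}(f)_-.
\]
The functional $\Theta$ is bounded on densities and Lipschitz in $L^1$, uniformly in
$n$. It thus suffices to prove that $\Theta(g)\le Ce^{-c\ell}$ for Erlang mixtures
$g$ of rate $n/\ell$ and for large $\ell$. By dilation, we may assume that $n=\ell$,
so that $g$ has rate $1$ and $\sigma^2=1/\ell$.

Lemma~\ref{lem:derivatives} gives $\|\Delta^Ng^\circ\|_1\le C^{N+1}N!$. For large
$\ell$, the series
\[
u=\sum_{i\ge0}\frac{(-\sigma^2\Delta/4)^ig^\circ}{i!}
\]
therefore converges in $L^1$, and $\gamma_\sigma*u=g^\circ$. Since
$(N+i)!\le2^{N+i}N!\,i!$, we also have $\|\Delta^Nu\|_1\le C^{N+1}N!$ with a larger
constant. By \eqref{eq:high},
\[
\|u-\psi_\sigma*u\|_1\le\inf_{N\in\N}(CN/\ell)^N\le Ce^{-c\ell}.
\]
Convolution with $\gamma_\sigma$ gives the same bound for the first term of
$\Theta(g)$.

By Proposition~\ref{prop:lift}, $g=\sum_mb_{m,n}(u)\varphi_{m,n}$. The coefficients of
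such an expansion are determined by the Taylor series of
$e^{n(x_1+\dots+x_d)}g(x)$. Since $g$ is a countable Erlang mixture of rate $n$, they
are nonnegative. Finally, $\kappa_\sigma*g^\circ=\psi_\sigma*u$, and so
\[
\sum_ma_{m,n}(g)_-\le\sum_m|b_{m,n}(\psi_\sigma*u-u)|\le\|u-\psi_\sigma*u\|_1.
\]
This proves the inequality. For the last assertion, take $\ell=(r/c)\log n$.
\end{proof}

\subsection{Proofs for component-count approximation}

\begin{proof}[Proof of Theorem~\ref{thm:components}]
After a dilation, we may assume that $f$ vanishes outside $[0,1]^d$. Constants may
depend on $f$ and $L$, and $K$ is always large.

Let $g$ be an Erlang mixture of rate $n\ge4$. By Chebyshev's inequality, any
$\varphi_{m,n}$ with $\max_jm_j>2n$ has mass at least $1/2$ outside $[0,1]^d$. Such
terms have total weight at most $2\|f-g\|_1$. Replace them by
$\varphi_{(1,\dots,1),n}$. This operation, which we call \emph{trimming}, multiplies the
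error by at most $5$ and does not increase the number of components.

\emph{Upper bound.} Put $n=cn_K$ and $N=\lfloor K^{1/d}/2\rfloor$. For a scalar shape
$m\le2n$, Chernoff's bound shows that $\tau_{m,n}$ has mass at most $(2/e)^{2n}$
outside $[0,4]$. For complex $\zeta$,
\[
|\tau_{m,n}(\zeta^2)|\le ne^{n(|\zeta|^2-\operatorname{Re}\zeta^2)}=ne^{2n(\operatorname{Im}\zeta)^2}.
\]
Hence the even, $\pi$-periodic entire function
$\vartheta\mapsto\tau_{m,n}(4\sin^2\vartheta)$ is bounded by $ne^{12ny^2}$ on
$|\operatorname{Im}\vartheta|\le y$, for $0<y\le1$. Its $j$th Fourier coefficient is at
most $ne^{12ny^2-2|j|y}$ in modulus. Take $y=N/(12n)$ and truncate the series at
$|j|\le N$. The result is a polynomial of degree at most $N$ in $x=4\sin^2\vartheta$,
within $Cn^2e^{-N^2/(12n)}$ of $\tau_{m,n}$ on $[0,4]$. For small $c$, this error is at
most $K^{-L-1}$.

Taking products, each $\varphi_{m,n}$ with $\max_jm_j\le2n$ is within $CK^{-L-1}$ in
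$L^1$ of a function $p_m$ in a fixed space of dimension $(N+1)^d\le K-1$. Let
$\sum_ma_m\varphi_{m,n}$ be a trimmed mixture. By Carath\'eodory's theorem,
$\sum_ma_mp_m$ is a convex combination of at most $K$ of the $p_m$. The corresponding
Erlang mixture is within $CK^{-L-1}$ of the trimmed one. Thus
$R_K(f)\le5E_{cn_K}(f)+K^{-L}$.

\emph{Lower bound.} By the upper bound, either hypothesis gives $R_K(f)<K^{-a}$ for
some $a>0$ and all large $K$. Let $g$ be any Erlang mixture with at most $K$ components
and $\|f-g\|_1\le K^{-a}$, and let $n$ be its rate. We will show that $n\le Cn_K$. Since
$E_n(f)$ is nonincreasing, this proves $R_K(f)\ge E_{Cn_K}(f)$. We may assume that
$n\ge4$. After trimming, $g=\sum_ma_m\varphi_{m,n}$ has shapes at most $2n$ and error at
most $5K^{-a}$.

Each component has coordinate variances at most $2/n$. It therefore puts mass at least
$1/2$ on a cube of volume $Cn^{-d/2}$. Hence $f$ has mass at least $1/4$ on a set of
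volume at most $CKn^{-d/2}$. Absolute continuity of the integral gives the preliminary
bound $n\le CK^{2/d}$. Since this holds for every large $K$, the error $E_\lambda(f)$
decays at least polynomially as $\lambda\to\infty$.

We next compare $g$ with the Sz\'asz--Mirakjan--Kantorovich approximant
\[
\mathcal K_nf=\sum_ma_m'\varphi_{m,n},\qquad
a_m'=\int_{\prod_j[(m_j-1)/n,\,m_j/n)}f\dd x,
\]
whose shapes are also at most $2n$. The operator $\mathcal K_n$ is a contraction on
$L^1$. As in \cite[Proposition~2.5 and Lemma~2.6]{Nguyen2026},
$\mathcal K_nv(x)=\mathbb E\,v(Y)$, where each $nY_j$ is the sum of a
$\mathrm{Poisson}(nx_j)$ variable and a uniform variable on $[0,1]$, all independent.
Thus $\mathbb E|Y-x|^2\le C/n$ on $[0,1]^d$. An Erlang mixture of rate $\lambda$ has
partial derivatives bounded by $\lambda^{d+1}$. Comparing $f$ with such mixtures, we
obtain
\[
\|f-\mathcal K_nf\|_1\le2\int_{[0,1]^d}|f-\mathcal K_nf|\dd x\le4E_\lambda(f)+C\lambda^{d+1}n^{-1/2}.
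\]
Choose $\lambda=n^{1/(4d+4)}$. It follows that there is $\epsilon>0$, depending only on
$f$, such that
\begin{equation}\label{eq:close}
\|g-\mathcal K_nf\|_1\le K^{-\epsilon}\qquad\text{whenever }n\ge n_K.
\end{equation}

Suppose that $n\ge An_K$, where $A\ge1$ will be chosen below. We construct a test
function that separates the weights $a_m$ from the weights $a_m'$. Put
$h=\eta K^{-1/d}$ for a small fixed $\eta>0$, and note that $nh\to\infty$. Fix a
nonnegative Schwartz function $\phi$ on $\R^d$ with $\phi\ge1$ on $[0,1]^d$ and with
$\widehat\phi$ supported in $B(0,1)$. Choose $\mathcal I\subset\Z^d$, with at most $K$
elements, such that the cubes $h(i+[0,1]^d)$, $i\in\mathcal I$, cover the points $m/n$
with $a_m>0$. The function $p(y)=\sum_{i\in\mathcal I}\phi(y/h-i)$ satisfies
\[
0\le p\le C,\qquad|\nabla p|\le C/h,\qquad\int p\dd y\le C\eta^d,\qquad\sum_ma_mp(m/n)\ge1.
\]
For every $T>0$,
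\[
\sum_ma_m'p(m/n)\le\int fp\dd x+\frac{C}{nh}\le C\int_{\{f>T\}}f\dd x+CT\eta^d+\frac{C}{nh}.
\]
Fix $T$ and then $\eta$, depending only on $f$, so that the right side is at most $1/2$
for large $K$.

To transfer the test function from weights to densities, define
\[
q(x)=(2\pi)^{-d}\int\widehat p(\xi)\exp\Bigl(\sum_jnx_j\bigl(1-e^{-\ii\xi_j/n}\bigr)\Bigr)\dd\xi.
\]
On the support of $\widehat p$ we have $|\xi|/n\le1$. The Laplace transform of the Erlang
density and Fourier inversion therefore give $\int q\,\varphi_{m,n}\dd x=p(m/n)$. Hence
\begin{equation}\label{eq:separate}
\int(g-\mathcal K_nf)\,q\dd x\ge\tfrac12.
\end{equation}
Take $\psi$ in dimension $d$. Then $q(x)=(p*w^{(x)}_h)(x)$, where
\[
\widehat{w^{(x)}}(\zeta)=\widehat\psi(\zeta)\exp\Bigl(\sum_jx_j\Phi(\zeta_j)\Bigr),\qquad
\Phi(\zeta_j)=n\bigl(1-e^{-\ii\zeta_j/(nh)}\bigr)-\frac{\ii\zeta_j}{h}.
\]
For complex $|\zeta_j|\le3$, we have $|\Phi(\zeta_j)|\le\beta:=C/(nh^2)$. Write
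$\Sigma(x)=x_1+\dots+x_d$. Cauchy's inequality and \eqref{eq:multiplier} give
$\|w^{(x)}\|_1\le Ce^{\beta\Sigma(x)}$, and so $|q(x)|\le Ce^{\beta\Sigma(x)}$.

Under any $\varphi_{m,n}$ with $\max_jm_j\le2n$, the sum $\Sigma$ is Erlang with rate $n$
and shape at most $2dn$. Since $\beta\le n/2$ for large $K$,
\[
\int_{\{\Sigma>4d\}}e^{\beta\Sigma}\varphi_{m,n}\dd x\le e^{4d(\beta-n/2)}2^{2dn}=e^{4d\beta}(2/e)^{2dn}.
\]
Together with \eqref{eq:close} and \eqref{eq:separate}, this gives
\[
\tfrac12\le Ce^{4d\beta}\bigl(K^{-\epsilon}+(2/e)^{2dn}\bigr),\qquad\beta\le\frac{C\log K}{A\eta^2}.
\]
Choose $A$ so that $e^{4d\beta}\le K^{\epsilon/2}$. The inequality then fails for large
$K$. Therefore $n<An_K$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:components}]
A gauge is bounded above and below near zero by powers of $t$, and it changes by a
bounded factor when its argument is multiplied by a constant. Also $n_{K+1}/n_K\to1$,
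and $E_n(f)$ is monotone. Theorem~\ref{thm:components}, with $L>s/d$, therefore shows
that $R_K(f)=O(\omega(n_K^{-1/2}))$ if and only if $E_n(f)=O(\omega(n^{-1/2}))$. It gives
the same equivalence for $\asymp$. Now apply Theorem~\ref{thm:erlang}.
\end{proof}

\end{document}
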